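\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{From Five Steps to Two: A Simpler Proof of the Regret Bound for SPIN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SPIN optimizer for online continual learning couples a fast sequence of iterates with its exponential moving average. Wu, Wang and Lin proved that the averaged sequence has $O(\sqrt T)$ regret with high probability. Their proof splits the regret into three sums, which it controls by the analysis of online gradient descent, a recurrence for the gap between the sequences, and Freedman's inequality. We prove the same bound, with the same constants, in two steps. First, a potential that includes the gap gives one inequality per round, and this inequality telescopes. Second, a geometric series bounds one explicitly chosen exponential moment of the noise, and Markov's inequality gives the result. The proof is shorter than a page and invokes no regret theorem or martingale concentration theorem.
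\end{abstract}

\section{Introduction}

In online continual learning, a model sees each sample once and must adapt to it without losing what it has already learned. Wu, Wang and Lin~\cite{spin} approach this trade-off through the optimizer. Their method, SPIN, moves a \textbf{plasticity} sequence $\phi_t$ by gradient steps, averages it into a \textbf{stability} sequence $\theta_t$, and queries gradients between the two. Their main theorem~\cite[Theorem~1]{spin} is an explicit high-probability bound on the regret of $\theta_t$ for convex losses.

The only earlier proof of this theorem that we know is theirs~\cite[Appendix~A.2]{spin}. It has five steps: decompose the regret, bound a gradient descent term, bound a drift term, bound a noise term, and combine the results. The fourth step quotes Freedman's inequality~\cite{freedman} in a sharp inverted form, which takes more work to derive than the other four steps together. This suggests a question: \emph{can the bound, with its exact constants, be read directly from the update rule?}

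It can, once the gap $\phi_t-\theta_t$ is made part of the potential. Averaging removes a fraction $\alpha$ of the gap in every round. If the gap is priced at $G/\alpha$ per unit length, where $G$ is the Lipschitz constant, the potential released is exactly the charge for predicting with $\theta_t$ instead of $\phi_t$. Our contributions are the following.

(1) We replace the decomposition, the gradient descent bound and the drift bound by a single one-round inequality (Proposition~\ref{prop}).

(2) We deduce the full theorem (Theorem~\ref{thm}) using only the exponential series and Markov's inequality. Appendix~\ref{proofs} contains the entire argument.

\section{Related Work}

\textbf{Averaging-Based Optimization.}
Schedule-Free optimization~\cite{sf} queries gradients between a base iterate and its running average. Generalized Primal Averaging~\cite{gpa} uses an exponential average, and so has the same recursion as SPIN; it is analyzed there for a fixed convex objective. The theorem for changing losses that we reprove is due to Wu et al.~\cite{spin}. We keep two of their observations: the gap contracts by the factor $1-\alpha$, and the interpolation weight cancels because the query point lies on the segment between the two iterates.

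\medskip\noindent\textbf{Potential Functions.}
The squared distance to the comparator is the potential in Zinkevich's analysis of online gradient descent~\cite{zinkevich}. Bansal and Gupta~\cite{bg} develop this amortized style for many first-order methods. Adding the distance between two coupled sequences to a potential is also a known device; Weibel et al.~\cite{weibel} use a squared distance of this kind for online Frank--Wolfe. For SPIN we use the unsquared distance, whose decrease matches the Lipschitz cost of the gap.

\medskip\noindent\textbf{High-Probability Analysis.}
Comparing the exponential series with a geometric series is Bernstein's argument. The resulting deviation bound of the form $\sqrt{2v\ln(1/\delta)}+\frac b3\ln(1/\delta)$ is due to Birg\'e and Massart~\cite{bm}; see also \cite[Theorem~2.10]{blm}. Our noise estimate is their calculation, carried out conditionally and with the optimal parameter written down in advance. Liu et al.~\cite{liu} and Zhang et al.~\cite{zhang} likewise use exponential moments in place of Freedman's inequality, for gradient methods with sub-Gaussian noise.

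\section{Preliminaries}\label{prelim}

\textbf{The SPIN Update.}
Let $\X\subset\mathbb R^d$ be nonempty, closed and convex, and let $\Pi_\X$ be the Euclidean projection onto it. Fix $\alpha\in(0,1)$, $\beta\in[0,1]$, $\gamma>0$ and $\phi_1,\theta_1\in\X$. The algorithm analyzed in \cite[Appendix~A.2]{spin} is
\begin{align}
x_t&=(1-\beta)\phi_t+\beta\theta_t,\\
\phi_{t+1}&=\Pi_\X(\phi_t-\gamma g_t),\\
\theta_{t+1}&=\theta_t+\alpha(\phi_{t+1}-\theta_t),\label{avg}
\end{align}
where $g_t$ is a stochastic gradient of the loss $\Loss_t$ at $x_t$. All three sequences stay in $\X$. We use the standard fact that
\begin{equation}\label{proj}
\|\Pi_\X(y)-z\|\le\|y-z\|\qquad\text{for all } y\in\mathbb R^d,\ z\in\X .
\end{equation}

\noindent\textbf{Assumptions.}
Write $\nabla_t=\nabla\Loss_t(x_t)$, and let $\E_t$ denote expectation given the history before $g_t$ is drawn. We work under the four assumptions of \cite[Appendix~A.2]{spin}, with $D,G>0$ and $\sigma\ge0$.
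\begin{itemize}
\item[(i)] The diameter of $\X$ is at most $D$.
\item[(ii)] The losses $\Loss_1,\dots,\Loss_T$ are fixed convex $G$-Lipschitz functions on $\X$.
\item[(iii)] Almost surely, $\E_t g_t=\nabla_t$ and $\|g_t\|\le G$. In particular, $\|\nabla_t\|\le G$.
\item[(iv)] Almost surely, $\E_t\|g_t-\nabla_t\|^2\le\sigma^2$.
\end{itemize}

\noindent\textbf{Regret.}
Let $\theta^\star$ minimize $\sum_{t=1}^T\Loss_t$ over $\X$. The regret in round $t$ is $r_t=\Loss_t(\theta_t)-\Loss_t(\theta^\star)$, and the static regret is $R_T=\sum_{t=1}^T r_t$.

\section{Method}

Section~\ref{s1} defines the potential, Section~\ref{s2} describes its change in one round, and Section~\ref{s3} states the regret bound.

\subsection{The Potential}\label{s1}

With $d_t=\phi_t-\theta_t$ denoting the gap, define
\begin{equation}\label{pot}
V_t=\frac{\|\phi_t-\theta^\star\|^2}{2\gamma}+\frac G\alpha\,\|d_t\| .
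\end{equation}
By Eq.~\ref{avg}, $d_{t+1}=(1-\alpha)(\phi_{t+1}-\theta_t)$. Thus \emph{both} terms of $V_{t+1}$ measure the distance from $\phi_{t+1}$ to a point of $\X$, namely $\theta^\star$ or $\theta_t$. The projection can only lower them, so the two terms can be estimated together as if the step were unconstrained.

\subsection{A One-Round View}\label{s2}

The regret in a round plus the change in potential is at most a constant plus centered noise.

\begin{proposition}[One-Round Inequality]\label{prop}
Under Assumptions (ii) and (iii), almost surely
\begin{equation}\label{one}
r_t+V_{t+1}-V_t\;\le\;\frac{2-\alpha}{2\alpha}\,\gamma G^2+\xi_t,
\qquad\text{where }\ \xi_t=\ip{\nabla_t-g_t}{\phi_t-\theta^\star}.
\end{equation}
(Proof in Appendix~\ref{pf1}.)
\end{proposition}

\subsection{Theoretical Analysis}\label{s3}

Summing Eq.~\ref{one} leaves only the noise to control, and yields the theorem of Wu et al.

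\begin{theorem}[Regret Bound]\label{thm}
Suppose that Assumptions (i)--(iv) hold, that $\theta_1=\phi_1$, and that $\gamma=\frac{D}{G\sqrt T}\sqrt{\frac{\alpha}{2-\alpha}}$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{main}
R_T\le DG\left(\sqrt{\frac{(2-\alpha)T}{\alpha}}+\frac23\ln\frac1\delta\right)+D\sigma\sqrt{2T\ln\frac1\delta}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{pf2}, bounds $\E_t e^{\xi_t/\tau}$ at a single scale $\tau=s+\frac23DG$. With $\tau$ written this way, the geometric series that arises sums to $\tau/s$, and the two noise terms of Eq.~\ref{main} appear without any tail bound being inverted.

\section{Comparison and Analysis}

\textbf{Q1: What does the proof remove?}
Table~\ref{tab} compares the two arguments. On the deterministic side, we never bound the size of the gap, either in one round or summed over rounds.

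\begin{table}[ht]
\centering
\caption{The two proofs of Theorem~\ref{thm}, including the results on which they depend.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Task & Wu et al.~\cite{spin} & This paper\\
\midrule
Regret & split into three sums & one telescoping sum\\
Fast sequence & online gradient descent analysis & Eq.~\ref{drop}\\
Gap & separate recurrence, then summed & also Eq.~\ref{drop}\\
Noise & Freedman's inequality & Eq.~\ref{mgf} and Markov's inequality\\
Constant $2/3$ & inversion of the tail bound (implicit) & substitution of $\tau$\\
\bottomrule
\end{tabular}
\end{table}

The larger saving is on the probabilistic side. Consider martingale differences bounded by $b$ whose conditional variances sum to at most $v$. Freedman's theorem bounds the probability that their sum exceeds $a$ by $\exp(-\frac{v}{b^2}h(\frac{ab}{v}))$, where $h(y)=(1+y)\ln(1+y)-y$. Its proof constructs an exponential supermartingale, stops it, and optimizes a parameter. Theorem~\ref{thm} needs this probability to be at most $\delta$ for $a=\sqrt{2v\Lambda}+b\Lambda/3$, where $\Lambda=\ln\frac1\delta$, $b=2DG$ and $v=TD^2\sigma^2$. The familiar corollary $\exp(-\frac{a^2}{2(v+ab/3)})$ falls short of this, because
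\[
a^2=2\Lambda(v+ab/3)-b^2\Lambda^2/9 .
\]
To reach the stated constant from Freedman's theorem, one further uses the comparison $h(y)\ge9h_1(y/3)$ with $h_1(y)=1+y-\sqrt{1+2y}$, and then inverts $h_1$~\cite[Section~2]{wellner}. So the constant in \cite{spin} is correct, but it rests on these additional steps. Our proof needs no stopping argument, rate function, comparison or inversion.

\medskip\noindent\textbf{Q2: Is any strength lost?}
No. The step size, the constants and the ranges of $\alpha$, $\beta$, $T$ and $\delta$ are those of \cite{spin}. If $\theta_1\ne\phi_1$, then $V_1$ contributes an extra $G\|\phi_1-\theta_1\|/\alpha$ to Eq.~\ref{main}, which recovers the more general bound in their appendix. Their main-text statement also assumes smoothness. Neither proof uses it, and $\nabla_t$ may be any subgradient satisfying (iii) and (iv).

\medskip\noindent\textbf{Q3: Must the losses be fixed in advance?}
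Both proofs need $\theta^\star$ not to depend on the gradient noise, so that the noise term is centered; this is implicit in \cite{spin}. Our proof applies unchanged to losses chosen from the history, provided regret is measured against a fixed point of $\X$. Against the minimizer in hindsight of such losses, Eq.~\ref{main} can fail, as the following example shows.

Let $\X\subset\mathbb R^2$ be the triangle with vertices $0,p,q$ and unit sides. Take $D=G=1$, $T=2$, $\alpha=0.9$ and $\phi_1=\theta_1=0$, so that $\gamma<1$. Let $\Loss_1(x)=-\frac12\ip{p+q}{x}$, and let $g_1$ be $-p$ or $-q$ with equal probability, so that $\sigma=\frac12$. If $g_1=-p$, then $\theta_2=\alpha\gamma p$. In that case choose $\Loss_2(x)=-\ip nx$ and $g_2=-n$, where $n$ is the unit vector with $\ip np=0$ and $\ip nq=\sqrt3/2$. If $g_1=-q$, exchange the roles of $p$ and $q$. Comparing with the vertex $q$ (respectively $p$) gives $R_2\ge\frac34+\frac{\sqrt3}2>1.6$ on both outcomes. As $\delta\to1$, however, the right side of Eq.~\ref{main} tends to $\sqrt{22}/3<1.6$.

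\section{Conclusion and Limitations}

The regret bound for SPIN follows from one potential inequality and one exponential moment. The potential also accounts for the constant: each gradient step adds at most $\gamma G^2/2$ through the squared distance and $\gamma G^2(1-\alpha)/\alpha$ through the gap, and these sum to $\gamma G^2(2-\alpha)/(2\alpha)$.

\medskip\noindent\textbf{Limitations:}
The individual estimates are classical, and the bound is not improved. The gain is a proof with fewer steps and fewer prerequisites. Like the original theorem, the result concerns convex losses and projected stochastic gradient steps, and does not cover the AdamW variant of SPIN.

\newpage
\appendix

\section{Proofs}\label{proofs}

\subsection{Proof of Proposition~\ref{prop} (One-Round Inequality)}\label{pf1}

Since $x_t$ lies on the segment from $\theta_t$ to $\phi_t$, we have $\|\theta_t-x_t\|+\|x_t-\phi_t\|=\|d_t\|$. Assumption (ii) and $\|\nabla_t\|\le G$ therefore give
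\begin{equation}\label{cost}
r_t\le G\|\theta_t-x_t\|+\ip{\nabla_t}{x_t-\theta^\star}
\le G\|d_t\|+\ip{\nabla_t}{\phi_t-\theta^\star}.
\end{equation}
Since $d_{t+1}=(1-\alpha)(\phi_{t+1}-\theta_t)$ and $\theta^\star,\theta_t\in\X$, Eq.~\ref{proj} applies to both terms of $V_{t+1}$:
\begin{equation}\label{drop}
\begin{aligned}
V_{t+1}&\le\frac{\|\phi_t-\theta^\star-\gamma g_t\|^2}{2\gamma}+\Big(\frac G\alpha-G\Big)\|d_t-\gamma g_t\|\\
&\le V_t-G\|d_t\|-\ip{g_t}{\phi_t-\theta^\star}+\Big(\frac12+\frac1\alpha-1\Big)\gamma G^2 .
\end{aligned}
\end{equation}
The second line expands the square and uses the triangle inequality and $\|g_t\|\le G$. Adding Eq.~\ref{cost} and Eq.~\ref{drop} gives Eq.~\ref{one}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm} (Regret Bound)}\label{pf2}

Let $S=\sum_{t=1}^T\xi_t$ and $\Lambda=\ln\frac1\delta$. Sum Eq.~\ref{one}, using $V_{T+1}\ge0$, $V_1\le D^2/(2\gamma)$ and the value of $\gamma$:
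\begin{equation}\label{sum}
R_T\le\frac{D^2}{2\gamma}+\frac{2-\alpha}{2\alpha}\,\gamma G^2T+S
=DG\sqrt{\frac{(2-\alpha)T}{\alpha}}+S .
\end{equation}
If $\sigma=0$, then $S=0$ almost surely and we are done. Otherwise, put
\[
s=D\sigma\sqrt{\frac{T}{2\Lambda}},\qquad \tau=s+\frac23DG .
\]
The vector $\phi_t-\theta^\star$ has norm at most $D$ and is determined before $g_t$ is drawn. Hence $\E_t\xi_t=0$, $\E_t\xi_t^2\le D^2\sigma^2$ and $|\xi_t|\le2DG$. Expanding the exponential and using $(j+2)!\ge2\cdot3^j$, we get
\begin{equation}\label{mgf}
\E_te^{\xi_t/\tau}
\le1+\frac{D^2\sigma^2}{2\tau^2}\sum_{j\ge0}\Big(\frac{2DG}{3\tau}\Big)^j
=1+\frac{D^2\sigma^2}{2s\tau}
=1+\frac{s\Lambda}{T\tau}
\le e^{s\Lambda/(T\tau)} .
\end{equation}
Applying this for $t=T,\dots,1$ in turn gives $\E e^{S/\tau}\le e^{s\Lambda/\tau}$. By Markov's inequality, outside an event of probability at most $e^{-\Lambda}=\delta$,
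\[
S\le(s+\tau)\Lambda=D\sigma\sqrt{2T\Lambda}+\frac23DG\Lambda .
\]
Substituting into Eq.~\ref{sum} gives Eq.~\ref{main}. \hfill$\square$

\end{document}
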